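\documentclass{article}

\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\tw}{\mathrm{tw}}
\newcommand{\Net}{\mathit{Net}}
\newcommand{\vote}{\mathit{vote}}
\newcommand{\share}{\mathit{share}}

\title{Treewidth and the Condorcet Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study elections in which the nodes of a connected graph are the voters and the candidates, and voters prefer closer candidates.
In a tree, some node loses no head-to-head vote, and Closeness centrality finds it.
We determine how far this fact extends.
In every graph of treewidth $k$, some node receives at least a $1/(k+1)$ share of the votes against every rival, with ties split equally.
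This constant is optimal for every $k$, even among planar graphs.
As a result, a minor-closed class of graphs guarantees a constant share if and only if it has bounded treewidth.
For a single graph with worst-case edge lengths and voter weights, the inverse of the guarantee is polynomially related to treewidth.
We also show that Betweenness centrality always selects a node with share at least $1/(4(k+1))$, while no distance-based centrality guarantees any positive share already for treewidth two.
\end{abstract}

\section{Introduction}
Choosing the most central node of a network resembles choosing the winner of an election.
If every node wants the chosen one to be nearby, then any two candidates can be compared by a vote, and a node that wins all its comparisons is a \emph{Condorcet winner}.
\citet{Skibski:2021} used this idea to explain Closeness centrality \citep{Bavelas:1950}.
He proved that in a tree the nodes with the highest Closeness centrality are never defeated, and that in general graphs no centrality based only on the list of distances always singles out the Condorcet winner.

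The difficulty with general graphs goes deeper than the choice of a centrality.
There are graphs in which \emph{every} node loses almost unanimously to some rival \citep{Gerbner:etal:2014}.
Thus, trees and general graphs lie at opposite extremes, and it is natural to ask which feature of a network decides where it falls between them.

In spatial voting the corresponding question has a classic answer: the decisive feature is dimension.
If voters have continuous convex preferences over a compact convex subset of $\mathbb{R}^k$, then there is an alternative against which no rival gathers more than $k/(k+1)$ of the voters, and this fraction is optimal \citep{Greenberg:1979}.
In this paper, we show that for graphs the role of dimension is played by \emph{treewidth}, with exactly the same constant.

Our main result states that in a connected graph of treewidth $k$ some node receives at least $1/(k+1)$ of the votes against every rival, when indifferent voters split their votes.
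This holds for arbitrary voter weights.
For $k=1$ it is the known result on trees.
We show that the constant is optimal for every $k$, already when each node has one vote.
Moreover, the extremal graphs are planar.
Hence, planarity does not improve the guarantee at all, although in the Euclidean plane one can always secure a third of the votes.

Next, we ask which centralities find such a node.
Here, the picture known from trees is reversed.
Betweenness centrality, which may miss the Condorcet winner of a tree, comes within a factor of four of the optimal guarantee for every $k$.
In turn, there are graphs of treewidth two in which every distance-based centrality, including Closeness, has among its top nodes one that loses almost unanimously.

Finally, we prove two converse results.
A minor-closed class guarantees a constant share only if its treewidth is bounded.
Also, every graph of large treewidth has edge lengths and voter weights for which all candidates, including those located inside edges, lose almost unanimously.
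This yields a minor-monotone graph parameter, defined by voting alone, that is polynomially related to treewidth.

\section{Preliminaries}

All graphs are finite, undirected and unweighted.
Whenever we speak of distances or elections, the graph $G=(V,E)$ is connected and has $n \ge 2$ nodes.
The distance between $u$ and $v$ is denoted by $d(u,v)$.
For $S \subseteq V$, we write $G-S$ for the graph with the nodes of $S$ removed.

To \emph{give an edge length} $\ell \ge 1$ means to replace it with a path of $\ell$ edges.
A graph obtained from $G$ in this way is a \emph{subdivision} of $G$.
A graph $H$ is a \emph{minor} of $G$ if there are disjoint nonempty sets $V_x \subseteq V$, one for each node $x$ of $H$, such that each $V_x$ induces a connected subgraph and some edge joins $V_x$ to $V_y$ whenever $\{x,y\}$ is an edge of $H$.
A class of graphs is \emph{minor-closed} if it contains all minors of its members.

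\subsection{Treewidth}
A \emph{tree decomposition} of $G$ is a tree $T$ with a \emph{bag} $X_t \subseteq V$ for each node $t$ of $T$, such that every edge of $G$ is contained in a bag, and the bags containing any fixed node of $G$ form a nonempty subtree of $T$.
The \emph{treewidth} $\tw(G)$ is the smallest $k$ for which there is a tree decomposition with bags of size at most $k+1$.
Trees have treewidth one.
Subdividing edges and attaching leaves preserve both planarity and the treewidth of a graph with at least one edge.

We use the basic separation property of tree decompositions.
If $\{t,t'\}$ is an edge of $T$, and nodes $w,w'$ belong to bags on different sides of this edge, then every path from $w$ to $w'$ meets $X_t \cap X_{t'}$.

Let $g(G)$ be the largest $g$ such that the $g \times g$ grid is a minor of $G$.
We also rely on three known results.
\begin{itemize}
\item[(F1)] If $\tw(G) \le k$, then there is a set $S$ of at most $k+1$ nodes such that every component of $G-S$ has at most $n/2$ nodes \citep{Robertson:Seymour:1986a}.
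\item[(F2)] A minor-closed class of unbounded treewidth contains all planar graphs \citep{Robertson:Seymour:1986b}.
\item[(F3)] There are $c,\delta>0$ such that $g(G) \ge c \cdot \tw(G)^{\delta}$ for every graph $G$ \citep{Chekuri:Chuzhoy:2016}.
For every graph $H$ there is $c_H>0$ such that $g(G) \ge c_H \cdot \tw(G)$ whenever $H$ is not a minor of $G$ \citep{Demaine:Hajiaghayi:2008}.
\end{itemize}

\subsection{Centrality Measures}
A \emph{centrality measure} $F$ assigns a real number $F_v(G)$ to each node $v$ of each graph $G$.
We write $\mathrm{Top}_F(G)$ for the set of nodes that maximize it.

The \emph{list of distances} $A(v)$ records how many nodes are at distance $1,2,\dots$ from $v$.
A centrality is \emph{distance-based} if $F_v(G)$ is a function of $A(v)$.
The main example is \emph{Closeness centrality}, $C_v(G) = (\sum_{u \in V} d(u,v))^{-1}$.
Degree, Harmonic and Decay centralities are distance-based as well.

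Let $\sigma_{st}$ be the number of shortest paths from $s$ to $t$, and let $\sigma_{st}(v)$ be the number of those that contain $v$.
\emph{Betweenness centrality} \citep{Freeman:1977} is the following sum over ordered pairs:
\[ B_v(G) = \sum_{s,t \in V \setminus \{v\}} \frac{\sigma_{st}(v)}{\sigma_{st}}. \]

\section{Approximate Condorcet Winners in Graphs}

An \emph{election} is a pair $(G,\mu)$, where $\mu$ assigns to the nodes nonnegative weights that sum to one.
All nodes are candidates.
The model of \citet{Skibski:2021} is the \emph{uniform} election, in which every weight equals $1/n$.

Node $w$ \emph{prefers} $u$ to $v$ if $d(w,u)<d(w,v)$.
We denote the total weight of such nodes by $\Net(u,v)$.
To account for indifferent voters, we define
\[ \vote_w(u,v) = \begin{cases}
1 & \mbox{if } d(w,u)<d(w,v),\\
1/2 & \mbox{if } d(w,u)=d(w,v),\\
0 & \mbox{if } d(w,u)>d(w,v),
\end{cases} \]
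and
\[ \share(u,v) = \sum_{w \in V} \mu(w)\,\vote_w(u,v) = \frac{1+\Net(u,v)-\Net(v,u)}{2}. \]

Following \citet{Simpson:1969}, we evaluate a candidate by its worst comparison.

\begin{definition}
The \emph{score} of node $u$ is $\min_{v \in V} \share(u,v)$.
\end{definition}

Since $\share(u,u)=1/2$, the score is at most $1/2$, with equality if and only if $u$ loses no comparison.
A Condorcet winner, if it exists, is the only node with score $1/2$.
Our positive results will bound the score from below.
Our negative results will establish the following property, in which indifferent voters do not help the rival.

\begin{definition}
An election is \emph{$\alpha$-unstable} if for every node $u$ there is a node $v$, called its \emph{rival}, such that $\Net(v,u) \ge 1-\alpha$.
\end{definition}

In an $\alpha$-unstable election every score is at most $\alpha$.
For example, take the cycle of length six with weight $1/3$ on every second node.
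A node with positive weight loses two of the three voters to the opposite node, and any other node loses two voters to its neighbor.
Hence, this election is $1/3$-unstable.

Most earlier work on this model concerns the majority threshold.
Trees were analyzed by \citet{Hansen:Thisse:1981} and \citet{Wendell:McKelvey:1981}, and for general single-peaked preferences by \citet{Demange:1982}.
Further networks with a candidate that no absolute majority rejects were found by \citet{Bandelt:Barthelemy:1984}, \citet{Bandelt:1985} and, recently, \citet{Jackson:etal:2026}.
For general networks, \citet{Hansen:Labbe:1988} compute the least rejected locations, and \citet{Bandelt:Labbe:1986} compare them in the worst case with the locations that minimize the total distance.

The work closest to ours is that of \citet{Gerbner:etal:2014} on the Voronoi game.
The highest score in the uniform election is the value of their one-round game, truncated at $1/2$.
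They show that this value can be arbitrarily close to zero, even for maximum degree three, using graphs modeled on high-dimensional lattices.
We are not aware of a published bound in terms of treewidth beyond the case of trees.

\section{Condorcet in Graphs of Bounded Treewidth}

This section is devoted to our main result.

\begin{theorem}\label{theorem:main}
Let $k \ge 1$.
\begin{enumerate}
\item[(a)] Every election on a graph of treewidth at most $k$ has a node $u$ with score at least $1/(k+1)$.
In particular, for every node $v$,
\[ \Net(v,u)-\Net(u,v) \le \frac{k-1}{k+1} \quad\mbox{and}\quad \Net(v,u) \le \frac{k}{k+1}. \]
\item[(b)] For every $\varepsilon>0$ there is a planar graph of treewidth at most $k$ whose uniform election is $(\frac{1}{k+1}+\varepsilon)$-unstable.
\end{enumerate}
\end{theorem}

For $k \ge 2$ it is essential that preferences come from distances.
Indeed, let each node of a cycle rank the candidates clockwise, starting from itself.
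Every top segment of every ranking is connected, which on a tree would be enough \citep{Demange:1982}.
Yet every node loses $n-1$ voters to its predecessor.

\subsection{The guarantee}

We need just one property of distances: the two ends of a shortest path cannot both gain by abandoning a node of this path.

\begin{lemma}\label{lemma:path}
If $x$ lies on a shortest path from $w$ to $w'$, then for every node $y$
\[ \vote_w(x,y)+\vote_{w'}(x,y) \ge 1. \]
\end{lemma}
\begin{proof}
We have $d(w,y)+d(w',y) \ge d(w,w') = d(w,x)+d(w',x)$.
Hence, if one of $w,w'$ prefers $y$, then the other prefers $x$.
If neither prefers $y$, then both terms are at least $1/2$.
\end{proof}

The next lemma plays the part that Helly's theorem plays in Euclidean voting.
It says that, however the challengers are assigned, there are at most $k+1$ contests in which every voter gives the challenged nodes at least one vote in total.
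The last step of its proof is the standard orientation argument for havens \citep{Seymour:Thomas:1993}.

\begin{lemma}\label{lemma:helly}
Let $\tw(G) \le k$ and let $\rho: V \to V$ satisfy $\rho(x) \neq x$ for every $x$.
There is a set $S$ of at most $k+1$ nodes such that
\[ \sum_{x \in S} \vote_w(x,\rho(x)) \ge 1 \quad\mbox{for every } w \in V. \]
\end{lemma}
\begin{proof}
For $S \subseteq V$, let $W(S)$ be the set of nodes $w$ for which the above sum is smaller than one.
Clearly, $S \subseteq S'$ implies $W(S') \subseteq W(S)$.
Also, $W(S)$ is disjoint from $S$, because $\vote_x(x,\rho(x))=1$.

First, we show that $W(S)$ meets at most one component of $G-S$.
Assume that $w,w' \in W(S)$ and every path between them meets $S$.
Take a node $x \in S$ on a shortest path from $w$ to $w'$.
Both $\vote_w(x,\rho(x))$ and $\vote_{w'}(x,\rho(x))$ are smaller than one, so by Lemma~\ref{lemma:path} both equal $1/2$.
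Thus, $\rho(x)$ has the same distances to $w$ and to $w'$ as $x$ has, and so it lies on a shortest path from $w$ to $w'$.
This path avoids $x$, since its only node at distance $d(w,x)$ from $w$ is $\rho(x)$.
Hence, it contains another node $y \in S$.
The same argument gives $\vote_w(y,\rho(y))=1/2$.
The terms for $x$ and $y$ add up to one, which contradicts $w \in W(S)$.

Now, take a tree decomposition $T$ with bags of size at most $k+1$, and assume that $W(X_t) \neq \emptyset$ for every $t$.
The set $W(X_t)$ lies in one component of $G-X_t$.
The bags that meet this component form a subtree of $T$ that avoids $t$.
Let $t$ point to its neighbor in the direction of this subtree.
Since $T$ has fewer edges than nodes, some adjacent $t$ and $t'$ point to each other.
Take $w \in W(X_t)$ and $w' \in W(X_{t'})$.
They belong to bags on different sides of the edge $\{t,t'\}$, so every path between them meets $X_t \cap X_{t'}$.
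However, both belong to $W(X_t \cap X_{t'})$, which contradicts the previous paragraph.
Hence, $W(X_t)=\emptyset$ for some $t$, and we take $S=X_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(a)]
For each $x$, let $\rho(x)$ minimize $\share(x,y)$ over $y \neq x$, and take $S$ from Lemma~\ref{lemma:helly}.
Averaging over $w$ with weights $\mu(w)$, we get $\sum_{x \in S} \share(x,\rho(x)) \ge 1$.
Thus, some $u \in S$ satisfies $\share(u,v) \ge 1/(k+1)$ for all $v \neq u$, and trivially also for $v=u$.
The two displayed bounds follow from the definition of $\share$ and from $\Net(v,u) \le 1-\share(u,v)$.
\end{proof}

\subsection{Optimality of the constant}

Let us first describe the idea.
Our graph is a spiral that winds up a cylinder and crosses $k$ vertical \emph{lanes} (see Figure~\ref{fig:spiral}).
Changing the lane along the spiral incurs a small toll, and the tolls decrease with height.
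A node on a lane is challenged from the preceding lane, at a slightly greater height.
Voters below save a toll, unless they live on the lane of the challenged node.
Voters above pay a smaller toll, and the gain in height more than makes up for it.
Near the top, we simply challenge a node from below.
This splits the voters into $k+1$ groups, one for each lane and one at the top, and every rival gives up essentially just one group.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\draw[thick,domain=0:12,samples=240,variable=\t] plot ({90-90*\t}:{0.6+0.22*\t});
\foreach \j in {0,...,8}
  \draw[thick,densely dashed] ({90-90*\j}:{0.6+0.22*\j}) -- ({90-90*\j}:{1.48+0.22*\j});
\foreach \j in {0,...,12}
  \node[circle,draw,fill=white,minimum size=0.5cm,inner sep=0] at ({90-90*\j}:{0.6+0.22*\j}) {\scriptsize $p_{\j}$};
\end{tikzpicture}
\caption{The first three turns of $H_{k,q}$ for $k=4$, with height drawn outwards. Spiral edges are solid and lane edges are dashed.}
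\label{fig:spiral}
\end{figure}

Formally, fix $k \ge 2$ and $q \ge 1$, and let
\[ m = kq+1, \qquad s_a = (2k+1)a \ \mbox{ for } 1 \le a \le m, \qquad N = s_m, \qquad L = km. \]
The graph $H_{k,q}$ has nodes $p_0,\dots,p_N$, \emph{spiral edges} $\{p_{j-1},p_j\}$ and \emph{lane edges} $\{p_j,p_{j+k}\}$, for all indices in the range.
It is planar: put $p_j$ on a cylinder at height $j$ and angle $2\pi j/k$, draw the spiral edges along the helix, and draw the lane edges vertically.
The bags $\{p_j,\dots,p_{j+k}\}$, arranged in a path, show that its treewidth is at most $k$.

For $1 \le j \le N$, define the \emph{toll}
\[ e_j = 2 \cdot |\{a : s_a \ge j+k\}|. \]
The tolls are non-increasing in $j$, and $0 \le e_j \le 2m \le L$.
Let $G_{k,q}$ be the subdivision of $H_{k,q}$ in which the spiral edge $\{p_{j-1},p_j\}$ has length $L+e_j$ and each lane edge has length $kL$.

Only the nodes $p_{s_a}$ have positive weight.
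The \emph{heavy voter} $p_N$ has weight $1/(k+1)$.
Each of the $kq$ \emph{light voters} $p_{s_a}$, $a<m$, has weight $1/(q(k+1))$.
Since $s_a \equiv a \pmod{k}$, every residue modulo $k$ is the residue of $s_a$ for exactly $q$ light voters.

We begin by computing distances.

\begin{lemma}\label{lemma:distances}
Let $0 \le i \le j \le N$ and $b = (j-i) \bmod k$. In $G_{k,q}$ it holds that
\[ d(p_i,p_j) = (j-i)L + \sum_{l=j-b+1}^{j} e_l < (j-i+2)L. \]
\end{lemma}
\begin{proof}
The inequality holds because the sum is at most $2m(k-1)<2L$.
The stated length is attained by following lane edges from $p_i$ to $p_{j-b}$ and then $b$ spiral edges.

Consider any path from $p_i$ to $p_j$ in $H_{k,q}$.
Every edge $\{p_l,p_{l'}\}$ has length at least $|l-l'|L$.
Hence, if the index ever decreases along the path, then its length is at least $(j-i+2)L$.
Otherwise, its length is $(j-i)L$ plus the tolls of its spiral edges.
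The number of these edges is congruent to $j-i$ modulo $k$, so it is at least $b$.
As the tolls are nonnegative and non-increasing, they add up to at least $e_{j-b+1}+\dots+e_j$.
\end{proof}

Now, we find a rival for every node, including the nodes inside subdivided edges.

\begin{lemma}\label{lemma:spiral}
The election on $G_{k,q}$ is $\alpha$-unstable for $\alpha = \frac{1+1/q}{k+1}$.
\end{lemma}
\begin{proof}
Fix a node $x$.
Let $j$ be such that $x=p_j$, or $x$ lies inside a subdivided edge whose end with the smaller index is $p_j$.

Assume first that $j>N-2k$.
Let $i = s_{m-1} = N-2k-1$, so that $i \le j-2$.
By Lemma~\ref{lemma:distances}, every light voter $p_s$ satisfies
\[ d(p_s,p_i) < (i-s+2)L \le (j-s)L \le d(p_s,x). \]
Hence, $\Net(p_i,x) \ge k/(k+1) \ge 1-\alpha$.

From now on, let $j \le N-2k$.
Call a voter $p_s$ \emph{lower} if $s<j$, and \emph{upper} if $s \ge j+2k$.
The heavy voter is upper, and at most one voter is neither lower nor upper.
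We will find a node that is preferred to $x$ by all upper voters, and by all lower voters $p_s$ with $s$ outside one residue class modulo $k$.
This leaves out at most $q+1$ light voters, whose total weight is at most $\alpha$.

For $0 \le i \le j$ and $0 \le r \le 2kL$, let $z(i,r)$ be the node reached from $p_i$ after $r$ steps along the lane through $p_i,p_{i+k},p_{i+2k}$.
We record three consequences of Lemma~\ref{lemma:distances}.
If $w=p_s$ is a lower voter, then
\begin{equation}\label{eq:lower}
d(w,p_i) = d(w,p_{i-1})+L+e_i \qquad\mbox{for } j \le i \le N,\ i \not\equiv s \pmod{k}.
\end{equation}
Next, let $w=p_{s_a}$ be an upper voter.
The tolls $e_l$ with $s_a-k<l \le s_a$ all equal $2(m-a)$, whereas $e_{j+k} \ge 2(m-a)+2$.
Thus, for $i \le s_a$,
\[ d(w,p_i) = (s_a-i)L + 2(m-a)\cdot((s_a-i) \bmod k). \]
This gives
\begin{equation}\label{eq:upper_spiral}
d(w,p_{i-1}) \le d(w,p_i)+L+e_{j+k}-2 \qquad\mbox{for } 1 \le i \le j+1.
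\end{equation}
It also gives $d(w,p_i)=d(w,p_{i+2k})+2kL$ for $i \le j$, and so
\begin{equation}\label{eq:upper_lane}
d(w,z(i,r)) = d(w,p_i)-r \qquad\mbox{for } i \le j,\ 0 \le r \le 2kL.
\end{equation}

There are three cases.

\emph{Case 1: $j=0$ and $x=z(0,r)$ with $0 \le r<kL$.}
All voters are upper, and by \eqref{eq:upper_lane} they prefer $z(0,r+1)$.

\emph{Case 2: $j \ge 1$ and $x=z(j,r)$ with $0 \le r<kL$.}
Let $t=e_{j+k}-1$.
Since an upper voter exists, we have $1 \le t<L$.
We take $y=z(j-1,L+r+t)$, which is defined because $L+r+t<(k+2)L \le 2kL$.
For an upper voter $w$, from \eqref{eq:upper_spiral} and \eqref{eq:upper_lane} we get
\[ d(w,y) = d(w,p_{j-1})-L-r-t \le d(w,p_j)-r-1 < d(w,x). \]
Now, let $w=p_s$ be a lower voter with $s \not\equiv j \pmod{k}$.
We have
\[ d(w,x) = \min\{d(w,p_j)+r,\ d(w,p_{j+k})+kL-r\}. \]
We compare $d(w,y)$ with both terms, using \eqref{eq:lower} and $t<e_{j+k} \le e_j$:
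\begin{align*}
d(w,y) &\le d(w,p_{j-1})+L+t+r < d(w,p_j)+r,\\
d(w,y) &\le d(w,p_{j+k-1})+|(L+t)-(kL-r)|\\
&\le d(w,p_{j+k-1})+L+t+kL-r < d(w,p_{j+k})+kL-r.
\end{align*}
Hence, $w$ prefers $y$ to $x$.

\emph{Case 3: $x$ lies inside the spiral edge $\{p_j,p_{j+1}\}$, $r \ge 1$ steps from $p_j$.}
We take $y=z(j,r-1)$, which is defined because $r<2L$.
For every voter $w$,
\[ d(w,x) = \min\{d(w,p_j)+r,\ d(w,p_{j+1})+L+e_{j+1}-r\}, \]
and $d(w,y) \le d(w,p_j)+r-1$ is smaller than the first term.
If $w=p_s$ is a lower voter with $s \not\equiv j+1 \pmod{k}$, then by \eqref{eq:lower} the first term is the minimum, so $w$ prefers $y$.
If $w$ is an upper voter, then \eqref{eq:upper_spiral} and \eqref{eq:upper_lane} give
\[ d(w,y) = d(w,p_j)-r+1 \le d(w,p_{j+1})+L+e_{j+k}-r-1. \]
As $e_{j+k} \le e_{j+1}$, this is smaller than the second term, so $w$ prefers $y$ as well.
\end{proof}

It remains to remove the weights.
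As in \citet{Gerbner:etal:2014}, we simulate them with leaves.

\begin{proof}[Proof of Theorem~\ref{theorem:main}(b)]
For $k=1$, take a single edge.
For $k \ge 2$, choose $q$ such that the number $\alpha$ from Lemma~\ref{lemma:spiral} is smaller than $\frac{1}{k+1}+\varepsilon$.
Let $K$ be a multiple of $q(k+1)$, and attach $K\mu(w)$ leaves to each voter $w$ of $G_{k,q}$.
The resulting graph is planar, has treewidth at most $k$, and has $K+n_0$ nodes, where $n_0$ does not depend on $K$.

A new leaf compares two old nodes in the same way as its neighbor does.
Hence, every old node has a rival preferred by at least $(1-\alpha)K$ nodes.
In turn, the neighbor of a new leaf is preferred to this leaf by all the other nodes.
The claim follows for $K$ large enough.
\end{proof}

\section{Centralities in Graphs of Bounded Treewidth}

In this section, all elections are uniform.

The score is itself a centrality measure.
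It singles out the Condorcet winner whenever there is one, and by Theorem~\ref{theorem:main} its top nodes meet the optimal guarantee.
We now show that a classic centrality is almost as good.

\begin{theorem}\label{theorem:betweenness}
If $\tw(G) \le k$, then every node with the highest Betweenness centrality has score at least $\frac{1}{4(k+1)}$ in the uniform election.
\end{theorem}
\begin{proof}
Let $b(v)=\sum_{s,t \in V} \sigma_{st}(v)/\sigma_{st}$, where $\sigma_{ss}=1$.
We have $b(v)=B_v(G)+2n-1$, so every $u \in \mathrm{Top}_B(G)$ maximizes $b$.

Take the set $S$ from (F1).
At most $n^2/2$ ordered pairs $(s,t)$ lie in a common component of $G-S$.
For each of the remaining pairs, all shortest paths meet $S$.
Hence, $\sum_{x \in S} b(x) \ge n^2/2$, and $b(u) \ge n^2/(2(k+1))$.

Now, fix a node $v$.
By Lemma~\ref{lemma:path}, for all $s,t \in V$,
\[ \frac{\sigma_{st}(u)}{\sigma_{st}} \le \vote_s(u,v)+\vote_t(u,v). \]
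Summing over all pairs, we get $b(u) \le 2n^2 \share(u,v)$.
The two bounds on $b(u)$ give $\share(u,v) \ge 1/(4(k+1))$.
\end{proof}

Distance-based centralities behave very differently.
\citet{Skibski:2021} showed that none of them always singles out the Condorcet winner.
The next theorem shows that this remains so when the winner defeats every other node almost unanimously.
The idea is to shift distances cyclically, as in the usual Condorcet cycle.

\begin{theorem}\label{theorem:distance_based}
For every $\varepsilon>0$ there is a graph $G$ of treewidth two with distinct nodes $u,u'$ such that $A(u)=A(u')$ and, in the uniform election, $\Net(u,v) \ge 1-\varepsilon$ for all $v \neq u$.
Hence, for every distance-based centrality $F$, the set $\mathrm{Top}_F(G)$ contains a node with score at most $\varepsilon$.
\end{theorem}
\begin{proof}
Fix an integer $m>\max\{2,2/\varepsilon\}$.
Let $a_i=m+i$ for $1 \le i \le m$, and let $a_{m+1}=a_1$.
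Join $u$ to $u'$ by internally disjoint paths $P_1,\dots,P_m$, where $P_i$ has length $a_i+a_{i+1}$.
Let $w_i$ be the node of $P_i$ that is $a_i$ steps from $u$, and attach $K$ leaves to each $w_i$.
This graph has treewidth two.
Every $P_i$ is longer than $2m$, so $d(w_i,u)=a_i$ and $d(w_i,u')=a_{i+1}$.

Without the leaves, reversing all the paths is an automorphism that exchanges $u$ and $u'$.
The leaves contribute $K$ copies of each of the distances $a_1+1,\dots,a_m+1$, both for $u$ and for $u'$.
Thus, $A(u)=A(u')$.

Fix $v \neq u$.
Take any $i<m$ such that $v$ is neither an inner node of $P_i$ nor a leaf of $w_i$.
There are at least $m-2$ such indices.
Every path from a leaf of $w_i$ to $v$ passes through $u$ or through $u'$, and $u'$ is farther from this leaf than $u$ is.
Hence, the leaf prefers $u$ to $v$.
We get $\Net(u,v) \ge (m-2)K/n$, which exceeds $1-\varepsilon$ for large $K$.

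Finally, $F_u(G)=F_{u'}(G)$ implies that $\mathrm{Top}_F(G)$ contains a node $v \neq u$, and $\share(v,u) \le \varepsilon$.
\end{proof}

For Closeness centrality the failure is not a matter of breaking ties.
If we attach one more leaf to $u'$, then $u'$ is ranked strictly above $u$.
The bound on $\Net(u,v)$ still applies, so all top nodes have score at most $\varepsilon$.

\section{Condorcet in General Graphs}

So far, we have seen that small treewidth is sufficient for a good candidate to exist.
In this section, we show in what sense it is necessary.
We start with classes of graphs.

\begin{theorem}\label{theorem:classes}
For a minor-closed class $\mathcal{G}$ and uniform elections on its connected members, the following conditions are equivalent:
\begin{enumerate}
\item[(a)] for some $c>0$, every election has a node with score at least $c$;
\item[(b)] for some $c>0$, in every election all nodes with the highest Betweenness centrality have score at least $c$;
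\item[(c)] $\mathcal{G}$ has bounded treewidth.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{theorem:betweenness} shows that (c) implies (b), and clearly (b) implies (a).
If (c) fails, then by (F2) the class contains all planar graphs.
Hence, it contains the graphs from Theorem~\ref{theorem:main}(b) for all $k$ and $\varepsilon$, and (a) fails.
\end{proof}

A single graph of large treewidth, such as a complete graph, may well have an undefeated node.
To isolate the effect of the structure of a network, we take the worst case over edge lengths and voter weights.

\begin{definition}
The \emph{Condorcet number} $\kappa(G)$ of a connected graph $G$ is the supremum of $1/\alpha$ over all $\alpha>0$ such that some election on some subdivision of $G$ is $\alpha$-unstable.
\end{definition}

For example, by Theorem~\ref{theorem:main}(a) and the elections on an edge and on the cycle of length six, a single edge has Condorcet number two and a triangle has Condorcet number three.

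\begin{theorem}\label{theorem:number}
For every connected graph $G$,
\[ g(G)/17 \le \kappa(G) \le \tw(G)+1. \]
Hence, $\kappa(G) \ge c\cdot\tw(G)^{\delta}$ for absolute constants $c,\delta>0$.
For graphs that exclude a fixed minor, in particular for planar graphs, $\kappa(G)=\Theta(\tw(G))$.
\end{theorem}

The key step is that an unstable election on a minor can be reproduced in the whole graph.

\begin{lemma}\label{lemma:minor}
If a connected graph $H$ is a minor of a connected graph $G$, then $\kappa(H) \le \kappa(G)$.
\end{lemma}
\begin{proof}
Every subdivision of $H$ is a minor of a subdivision of $G$.
Hence, it is enough to turn an $\alpha$-unstable election $(H,\mu)$ into an $\alpha$-unstable election on a subdivision of $G$.

Let $H$ have $h$ nodes and distance function $d_H$, let $G$ have $n$ nodes, and take the sets $V_x$ from the definition of a minor.
Since $G$ is connected, we can enlarge these sets so that they partition $V$.
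Edges inside a set $V_x$ keep length one.
An edge between different sets $V_x$ and $V_y$ gets length $2n$ if $\{x,y\}$ is an edge of $H$, and length $2nh$ otherwise.
In this subdivision, for $a \in V_x$ and $b \in V_y$,
\begin{equation}\label{eq:minor}
2n \cdot d_H(x,y) \le d(a,b) < 2n \cdot d_H(x,y)+n.
\end{equation}
The left inequality holds because it holds for the length of every single edge of $G$.
For the right one, follow a shortest path of $H$, using fewer than $n$ edges inside the visited sets in total.

For each node $w$ of $H$, choose $b_w \in V_w$ and give it weight $\mu(w)$.
Now, fix a node $z$ of the subdivision.
Let $a=z$ if $z \in V$.
Otherwise, let $a$ be a nearer end of the subdivided edge that contains $z$.
Let $x$ be such that $a \in V_x$.
We claim that
\[ d(b_w,z) \ge 2n \cdot d_H(w,x)-n \quad\mbox{for every node } w \mbox{ of } H. \]
If $d(a,z) \le n$, this follows from \eqref{eq:minor}.
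If not, then $z$ lies inside an edge of length $2nh$.
A path from $b_w$ to $z$ either passes through $a$, and \eqref{eq:minor} applies, or covers at least half of this edge.
In the latter case, let $a' \in V_{x'}$ be the other end and let $r$ be the number of steps from $a$ to $z$ along the edge.
The path then has length at least $2nh-r$, which need not be enough if $r$ is large.
To exclude this, we double the length of all such edges to $4nh$.
This does not affect \eqref{eq:minor} or the other cases, and now half of the edge has length $2nh \ge 2n\cdot d_H(w,x)$.
The claim follows for the resulting subdivision.

Finally, let $y$ be the rival of $x$ in $(H,\mu)$.
If $w$ prefers $y$ to $x$, then
\[ d(b_w,b_y) < 2n(d_H(w,x)-1)+n \le d(b_w,z). \]
Hence, $\Net(b_y,z) \ge 1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:number}]
The upper bound follows from Theorem~\ref{theorem:main}(a), as subdivisions preserve treewidth.

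For the lower bound, Lemma~\ref{lemma:spiral} with $q=1$ gives $\kappa(H_{k,1}) \ge (k+1)/2$ for $k \ge 2$.
The graph $H_{k,1}$ has $2k^2+3k+2 \le kt$ nodes, where $t=2k+4$.
Consider the square grid of side $2t+k=5k+8$.
Take its spiral path, which starts in the top left corner, follows the top row, and winds clockwise towards the center.
This path visits the nodes in the top $t$ rows of the middle $k$ columns row by row, each row from left to right.
Name them $p_0,p_1,\dots$ in this order.
Consecutive nodes are joined by internally disjoint pieces of the spiral path, and $p_j$ is joined to $p_{j+k}$ by a vertical edge that is not on this path.
Thus, $H_{k,1}$ is a minor of this grid.

Let $g=g(G)$.
If $g \ge 18$, then we take $k=\lfloor (g-8)/5 \rfloor$, and Lemma~\ref{lemma:minor} gives
\[ \kappa(G) \ge (k+1)/2 \ge (g-7)/10 \ge g/17. \]
If $g \le 17$, then it suffices to note that every election is $1$-unstable.
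The remaining statements follow from (F3).
\end{proof}

We end with the observation that, for a fixed election, a separator may contain many nodes as long as they are grouped around few centers.
This gives a guarantee also for some dense networks.

\begin{proposition}\label{proposition:balls}
Let $(G,\mu)$ be an election, and let $S$ be the set of nodes within distance $r$ of one of the nodes $c_1,\dots,c_k$, where $r \ge 0$ is an integer.
If every component of $G-S$ has weight at most $1/2$, then there is a node $u$ such that $\Net(v,u) \le 1-\frac{1}{2k(r+1)}$ for every $v$.
\end{proposition}
\begin{proof}
Assume that every $x$ has a rival $\rho(x)$ that violates this bound.
Let $W$ be the set of nodes that prefer $\rho^{i+1}(c_l)$ to $\rho^{i}(c_l)$ for all $0 \le i \le r$ and $1 \le l \le k$.
There are $k(r+1)$ such comparisons, so $W$ has weight greater than $1/2$.
For $w,w' \in W$, not necessarily distinct, going through $\rho^{r+1}(c_l)$ shows that
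\[ d(w,w') \le d(w,c_l)+d(w',c_l)-2(r+1). \]
If a shortest path from $w$ to $w'$ came within distance $r$ of $c_l$, we would have $d(w,c_l)+d(w',c_l) \le d(w,w')+2r$, which is impossible.
Hence, $W$ lies in one component of $G-S$, a contradiction.
\end{proof}

\section{Conclusions}
We showed that the existence of an undefeated node in a tree is the first case of a general law: treewidth $k$ guarantees a $1/(k+1)$ share of the votes against every rival, and no larger share, even in planar graphs.
Among minor-closed classes, only those of bounded treewidth guarantee a constant share.
On these classes Betweenness centrality always finds a node with such a share, whereas distance-based centralities can fail already for treewidth two.

Several questions remain open.
Our guarantee counts an indifferent voter as half a vote for each side.
We do not know whether it survives when such voters abstain, i.e., whether every graph of treewidth $k$ has a node $u$ with $\Net(v,u) \le k\cdot\Net(u,v)$ for all $v$.
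We also do not know the optimal constant in Theorem~\ref{theorem:betweenness}, nor the best exponent in Theorem~\ref{theorem:number}.
Finally, since the Condorcet number is minor-monotone, it would be interesting to find the excluded minors for its small values.

\begin{thebibliography}{99}

\bibitem[Bandelt(1985)]{Bandelt:1985}
H.-J. Bandelt.
Networks with Condorcet solutions.
\emph{European Journal of Operational Research}, 20(3):314--326, 1985.

\bibitem[Bandelt and Barth\'elemy(1984)]{Bandelt:Barthelemy:1984}
H.-J. Bandelt and J.-P. Barth\'elemy.
Medians in median graphs.
\emph{Discrete Applied Mathematics}, 8:131--142, 1984.

\bibitem[Bandelt and Labb\'e(1986)]{Bandelt:Labbe:1986}
H.-J. Bandelt and M.~Labb\'e.
How bad can a voting location be?
\emph{Social Choice and Welfare}, 3:125--145, 1986.

\bibitem[Bavelas(1950)]{Bavelas:1950}
A.~Bavelas.
Communication patterns in task-oriented groups.
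\emph{Journal of the Acoustical Society of America}, 22:725--730, 1950.

\bibitem[Chekuri and Chuzhoy(2016)]{Chekuri:Chuzhoy:2016}
C.~Chekuri and J.~Chuzhoy.
Polynomial bounds for the grid-minor theorem.
\emph{Journal of the ACM}, 63(5), 2016.

\bibitem[Demaine and Hajiaghayi(2008)]{Demaine:Hajiaghayi:2008}
E.~D. Demaine and M.~Hajiaghayi.
Linearity of grid minors in treewidth with applications through bidimensionality.
\emph{Combinatorica}, 28:19--36, 2008.

\bibitem[Demange(1982)]{Demange:1982}
G.~Demange.
Single-peaked orders on a tree.
\emph{Mathematical Social Sciences}, 3:389--396, 1982.

\bibitem[Freeman(1977)]{Freeman:1977}
L.~C. Freeman.
A set of measures of centrality based on betweenness.
\emph{Sociometry}, 40:35--41, 1977.

\bibitem[Gerbner et~al.(2014)]{Gerbner:etal:2014}
D.~Gerbner, V.~M\'esz\'aros, D.~P\'alv\"olgyi, A.~Pokrovskiy, and G.~Rote.
Advantage in the discrete Voronoi game.
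\emph{Journal of Graph Algorithms and Applications}, 18(3), 2014. arXiv:1303.0523.

\bibitem[Greenberg(1979)]{Greenberg:1979}
J.~Greenberg.
Consistent majority rules over compact sets of alternatives.
\emph{Econometrica}, 47:627--636, 1979.

\bibitem[Hansen and Labb\'e(1988)]{Hansen:Labbe:1988}
P.~Hansen and M.~Labb\'e.
Algorithms for voting and competitive location on a network.
\emph{Transportation Science}, 22(4):278--288, 1988.

\bibitem[Hansen and Thisse(1981)]{Hansen:Thisse:1981}
P.~Hansen and J.-F. Thisse.
Outcomes of voting and planning: Condorcet, Weber and Rawls locations.
\emph{Journal of Public Economics}, 16:1--15, 1981.

\bibitem[Jackson et~al.(2026)]{Jackson:etal:2026}
M.~O. Jackson, S.~Safi, and K.~Sonin.
Stable leadership and coups in political networks.
arXiv:2612.10120, 2026.

\bibitem[Robertson and Seymour(1986a)]{Robertson:Seymour:1986a}
N.~Robertson and P.~D. Seymour.
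Graph minors. II. Algorithmic aspects of tree-width.
\emph{Journal of Algorithms}, 7:309--322, 1986.

\bibitem[Robertson and Seymour(1986b)]{Robertson:Seymour:1986b}
N.~Robertson and P.~D. Seymour.
Graph minors. V. Excluding a planar graph.
\emph{Journal of Combinatorial Theory, Series B}, 41:92--114, 1986.

\bibitem[Seymour and Thomas(1993)]{Seymour:Thomas:1993}
P.~D. Seymour and R.~Thomas.
Graph searching and a min-max theorem for tree-width.
\emph{Journal of Combinatorial Theory, Series B}, 58:22--33, 1993.

\bibitem[Simpson(1969)]{Simpson:1969}
P.~B. Simpson.
On defining areas of voter choice: Professor Tullock on stable voting.
\emph{Quarterly Journal of Economics}, 83:478--490, 1969.

\bibitem[Skibski(2021)]{Skibski:2021}
O.~Skibski.
Closeness centrality via the Condorcet principle.
arXiv:2112.00494, 2021.

\bibitem[Wendell and McKelvey(1981)]{Wendell:McKelvey:1981}
R.~E. Wendell and R.~D. McKelvey.
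New perspectives in competitive location theory.
\emph{European Journal of Operational Research}, 6:174--182, 1981.

\end{thebibliography}

\end{document}
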